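# Regularized Least-Squares under a Dataset Shift of Unknown Type

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariate shift and target shift call for different corrections, and the guarantees for each assume that the learner knows which has occurred. We ask what it costs not to know. We study kernel regression with source exponent $r$, capacity exponent $s$ and embedding exponent $\alpha\ge s$, where the rate for a known type is $n^{-r/(2r+s)}$. If both marginal weighting functions are given, nothing is lost. If the learner has the two label distributions and $m$ unlabeled test inputs, the answer depends on the shape of the label weights. The minimax rate is $n^{-r/(2r+s)}+m^{-r/(2r+\alpha)}$ when they are monotone with slope bounded away from zero, and $\min(n,m)^{-r/(2r+\alpha)}$ when they are monotone with a flat piece. When they are not monotone, no estimator is uniformly consistent. For finitely many labels these cases are exhaustive. The rates are attained by a weighted kernel ridge regression that also handles both shifts at once. In the first case with $m=n$, the average label of the unlabeled sample restores the known-type rate, although the exact test label distribution does not when $\alpha>s$.

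## 1 Introduction

A predictor is often trained on one population and used on another. It is usually easy to see that something has changed: the test inputs look different, and a census or a registry reports a new distribution of the response. It is harder to see why. Under *covariate shift* the law of the label given the input is preserved. Under *target shift* the law of the input given the label is preserved. In general, either mechanism changes both marginals.

The distinction matters for importance weighting (IW). Gogolashvili [2022] analyzed weighted kernel ridge regression (W-KRR) in both scenarios and showed that correct bounded weights give the no-shift rate of Caponnetto and De Vito [2007] in each. For a well-specified model the weights may be dropped under covariate shift, whereas incorrect label weights leave a bias that no enlargement of the model removes. There is therefore no safe default. Omitting the label weights is wrong under target shift, and applying them is wrong under covariate shift.

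The theory of each scenario is well developed. Ma et al. [2023] give optimal kernel rates under covariate shift. Under target shift, Maity et al. [2022] give minimax rates for classification, and continuous label weights are estimated in [Zhang et al., 2013, Kim et al., 2024, Liu and Guo, 2026]. All of these works take the type of the shift as given. So do Hou and Zheng [2026], who use both test marginals to improve linear regression when the conditional mean is unchanged.

The closest work concerns models that contain both mechanisms. Hirano et al. [2001] nest the two kinds of selection in one attrition model that is identified from marginals. He et al. [2022] introduce shifts whose weights factor into a function of the input and a function of the label. Tasche [2022, 2026] characterizes these shifts at the population level, including the case where both test marginals are known. Tilting binary predictions to match a known total is also common practice [Rosenman et al., 2023]. To our knowledge, the effect of an unknown type on learning rates has not been determined.

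Three questions arise. Can the known-type rate be retained? How many unlabeled test inputs does this take? Which properties of the kernel and of the weights decide the answer?

Our main contribution is to answer them with matching upper and lower bounds. Two quantities that play no role for a known type turn out to be decisive. The first is the monotonicity of the label weights, which is necessary and sufficient for uniform consistency. The second is the maximal leverage of the kernel, which takes the place of the effective dimension. In particular, with $m=n$ and only the usual source and capacity conditions, the minimax rate for monotone weights is $n^{-r/(2r+1)}$ for every $s$. Not knowing the type removes the whole benefit of the capacity condition.

Our estimator combines kernel mean matching [Gretton et al., 2009], powers of the weights [Shimodaira, 2000] and rearrangement [Chernozhukov et al., 2010]. We analyze the matching step through its dual, as is done for balancing weights by Hirshberg and Wager [2021]. The lower bounds hide a variable in a random partition, an idea that goes back to Robins and Ritov [1997].

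Section 2 describes the problem and the algorithm. Section 3 gives the assumptions and the learning guarantees, and Section 4 gives the minimax rates. Section 5 contains two examples. The proofs are in Section 7.

## 2 The learning problem under a shift of unknown type

Let $X$ be a measurable space and $Y=[-M,M]$. Let $\rho^{tr}$ and $\rho^{te}$ be the training and test distributions on $X\times Y$. We wish to estimate
$$f_*(x)=\int y\,d\rho^{te}(y|x)$$
in the norm $\|\cdot\|_{te}$ of $L^2(\rho^{te}_X)$. Throughout, the importance weight $w=d\rho^{te}/d\rho^{tr}$ satisfies
$$W^{-1}\le w\le W \tag{1}$$
for a known $W>1$.

Write $P=\rho^{tr}_Y$, $Q=\rho^{te}_Y$ and $\mu=\int y\,dQ$. The marginal weights are
$$w_X=\frac{d\rho^{te}_X}{d\rho^{tr}_X}=\mathbb E^{tr}[w|x],\qquad w_Y=\frac{dQ}{dP}=\mathbb E^{tr}[w|y].$$
Both are defined whatever the type of the shift, and both satisfy (1). The two scenarios are:

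(i) **Covariate shift**, where $w=w_X$.

(ii) **Target shift**, where $w=w_Y$.

The learner is not told which holds. It receives $n$ independent pairs $(x_i,y_i)$ from $\rho^{tr}$ and, independently, $m$ independent inputs $x'_j$ from $\rho^{te}_X$. These data alone cannot reveal the type, since every test input distribution can be produced by a covariate shift. We therefore let the learner know $P$ and $Q$, and hence $w_Y$ and $\mu$. No labeled test pair is observed.

### 2.1 Notations and Auxiliary Operators

Let $\mathcal H$ be a separable reproducing kernel Hilbert space with a measurable kernel satisfying $K(x,x)\le1$, and let $K_x=K(\cdot,x)$. Put $T=\mathbb E^{te}[K_x\otimes K_x]$ and $T_\lambda=T+\lambda$. The *effective dimension* and the *maximal leverage* are
$$\mathcal N(\lambda)=\mathbb E^{te}\|T_\lambda^{-1/2}K_x\|_{\mathcal H}^2,\qquad \mathcal N_\infty(\lambda)=\operatorname*{ess\,sup}_{x\sim\rho_X^{te}}\|T_\lambda^{-1/2}K_x\|_{\mathcal H}^2 .$$
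We write $n\wedge m=\min(n,m)$. The letters $c,C$ denote positive constants that do not depend on $n$ or $m$.

### 2.2 Weighted risk minimization with an estimated exponent

For a weighting function $v$, the W-KRR estimator is
$$f^v_{\lambda}=\arg\min_{f\in\mathcal H}\Big\{\frac1n\sum_{i=1}^n v(x_i,y_i)(f(x_i)-y_i)^2+\lambda\|f\|_{\mathcal H}^2\Big\}.$$

We place the two scenarios in a single family. Let $h:Y\to[W^{-1},W]$ be known and nondecreasing, and suppose that
$$w(x,y)=a(x)\,h(y)^{\theta_*} \tag{2}$$
for an unknown measurable $a$ and an unknown $\theta_*\in[-1,1]$. If $w_Y$ is monotone, take $h=w_Y$ or $h=1/w_Y$. Covariate shift then corresponds to $\theta_*=0$, and target shift to $\theta_*=\pm1$ with $a=1$.

The algorithm takes a value $\hat\mu$ for the test mean. It uses two independent training samples of size $n$; obtaining them by splitting one sample changes only the constants. Steps 1 to 3 use the first sample.

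1. Draw independent uniform variables $U_i$ on $[0,1]$. For $\theta\in[-1,1]$, retain the indices $I_\theta=\{i:U_i\le h(y_i)^\theta/W\}$.

2. Let $(\hat a_i)_{i\in I_\theta}$ be the solution of smallest Euclidean norm of
$$D_\theta=\min_{\frac1{2W}\le a_i\le 2W^3}\Big\|\frac1n\sum_{i\in I_\theta}a_iK_{x_i}-\frac1m\sum_{j=1}^mK_{x'_j}\Big\|_{\mathcal H}.$$

3. With $\operatorname{Leb}$ denoting Lebesgue measure, set
$$S_\theta=\frac1n\sum_{i\in I_\theta}\hat a_iy_i-\hat\mu,\qquad \hat\theta=-1+\operatorname{Leb}\{\theta\in[-1,1]:S_\theta<0\}.$$

4. Return $\hat f_\lambda=f^v_\lambda$ with $v=h^{\hat\theta}$, computed on the second sample.

Thus we apply a trial target shift, remove the remaining difference between the inputs, and check whether the label mean comes out too low or too high. The set $I_\theta$ changes at no more than $n$ values of $\theta$, so $\hat\theta$ requires at most $n+1$ quadratic programs. Step 1 subsamples so that the weights in Step 2 can be chosen without looking at the retained labels.

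## 3 Learning Guarantees

**Assumption 1.** For some $r\in[1/2,1]$, the function $f_*$ has a version of the form $T^{r-1/2}u$ with $\|u\|_{\mathcal H}\le R$.

This is the usual source condition for a well-specified model. It concerns only the true test regression function. The regression function obtained by assuming the wrong type may be arbitrarily irregular, and so may $w_X$.

**Assumption 2.** For some $0<s\le\alpha\le1$ and all $\lambda\in(0,1]$,
$$\mathcal N(\lambda)\le A\lambda^{-s},\qquad \mathcal N_\infty(\lambda)\le A\lambda^{-\alpha}.$$

The second inequality is no restriction when $\alpha=1$ and $A\geq 1$. For smaller $\alpha$ it follows from the embedding property of Fischer and Steinwart [2020]. If the eigenfunctions of the kernel are uniformly bounded, one can take $\alpha=s$.

When the type is known, W-KRR with $v=1$ or $v=w_Y$ attains the rate $n^{-r/(2r+s)}$ without any test inputs (see Proposition 6). This rate is our benchmark.

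### 3.1 Both Weighting Functions Are Known

Suppose first that the learner is also given $w_X$.

**Theorem 1 (Choosing between the weights).** *Let the shift be a covariate or a target shift, and let Assumptions 1 and 2 hold. Set $\hat w=w_X$ if $\sum_i w_X(x_i)^2\ge\sum_i w_Y(y_i)^2$, and $\hat w=w_Y$ otherwise. For $\lambda=n^{-1/(2r+s)}$,*
$$\mathbb E\|f^{\hat w}_\lambda-f_*\|_{te}\le Cn^{-\frac r{2r+s}},$$
*where $C$ depends only on $M,R,A,W$.*

The rule selects the weights with the larger second moment, which are the ones a variance diagnostic would advise against. It works because the incorrect weight is a conditional expectation of the correct one.

### 3.2 Only the Label Weights Are Known

Under our assumptions $w_X$ cannot be estimated at any uniform rate, and the shape of the label weights becomes important.

**Definition 2.** A function $h$ on $Y$ is *monotone* if it agrees $P$-almost everywhere with a monotone function; we then use that version. A monotone $h$ is *steep* if $|h(y)-h(y')|\ge c_h|y-y'|$ for some $c_h>0$ and all $y,y'$ in a set of full $P$-measure. It has a *plateau* if some level set $F$ has $P(F)>0$ and $P(\cdot|F)$ is not a point mass.

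**Theorem 3 (W-KRR with an estimated exponent).** *Let (2) and Assumptions 1 and 2 hold. Then $\mathbb E\|\hat f_\lambda-f_*\|_{te}\le C\lambda^r$ in each of the following cases.*

*(i) $\hat\mu=\mu$ and $\lambda=(n\wedge m)^{-1/(2r+\alpha)}$.*

*(ii) $h$ is steep, $\hat\mu=\mu$ and $\lambda=\max\{n^{-1/(2r+s)},m^{-1/(2r+\alpha)}\}$.*

*(iii) $h$ is steep, $\lambda=(n\wedge m)^{-1/(2r+s)}$, and $\hat\mu=\frac1m\sum_jy'_j$, where the pairs $(x'_j,y'_j)$ are independent draws from $\rho^{te}$.*

*The constant depends only on $M,R,A,W$ and, in (ii) and (iii), on $c_h$.*

We make three remarks.

First, the theorem allows the two shifts to occur together. For two labels, take $h=W^{-1}$ at the smaller label and $h=W$ at the larger. Then $h$ is steep, and (2) covers every composition of covariate and target shifts that satisfies (1).

Second, the proof explains the appearance of $\alpha$. For monotone $h$, an error in the exponent moves the regression function in the same direction at every input. Matching the label mean therefore controls this error in $L^1$. Passing from $L^1$ to the $L^2$ error of W-KRR costs a factor $\mathcal N_\infty(\lambda)^{1/2}$.

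Third, case (iii) requires only the average of the missing labels of the observed test inputs. It does not require the individual labels.

## 4 The Price of Not Knowing the Type

Fix $P\neq Q$ with $w_Y$ bounded above and away from zero. Let $\mathbb B$ be the unit ball of $\ell^2$, let $X=\mathbb B\times\mathbb R^3$, and let $K$ be the inner product of the components in $\mathbb B$.

Let $\mathcal P$ consist of all covariate shifts and all target shifts on $X\times Y$ that have label marginals $(P,Q)$ and satisfy (1) and Assumptions 1 and 2. Define
$$\mathfrak M_{n,m}=\inf_{\hat f}\sup_{\mathcal P}\mathbb E\|\hat f-f_*\|_{te}.$$
The infimum is over all estimators, possibly randomized, based on $n$ training pairs and $m$ test inputs.

**Theorem 4 (Minimax rates).** *Suppose that $R,A,W$ exceed a constant depending only on $P,Q,M$. For $n\ge2$ and $m\ge1$, the following hold up to constant factors.*

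*(a) If $w_Y$ is monotone and steep, then*
$$\mathfrak M_{n,m}\asymp n^{-\frac r{2r+s}}+m^{-\frac r{2r+\alpha}}.$$

*(b) If $w_Y$ is monotone and has a plateau, then*
$$\mathfrak M_{n,m}\asymp (n\wedge m)^{-\frac r{2r+\alpha}}.$$

*(c) If $w_Y$ is not monotone, then $\mathfrak M_{n,m}\asymp1$.*

*The lower bound in (a) and the upper bound in (b) hold for every monotone $w_Y$.*

If $P$ has finite support, exactly one of the three cases applies, and binary labels always fall under (a). If $m\le n$, the theorem determines the rate for all label distributions: it is $m^{-r/(2r+\alpha)}$ for monotone weights and constant otherwise.

In case (a), the benchmark is attained if and only if
$$m\gtrsim n^{(2r+\alpha)/(2r+s)}.$$
In case (b) with $\alpha>s$, no number of test inputs is enough. In case (c) the type is still identifiable from the training distribution and the test marginals whenever $w_X\neq w_Y$, by comparing second moments. The obstruction comes from having only samples.

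Finally, take $m=n$ and $\alpha>s$ in case (a). Exact knowledge of $Q$ gives only the rate $n^{-r/(2r+\alpha)}$. By Theorem 3(iii), replacing the true mean by the average label of the test sample gives $n^{-r/(2r+s)}$. The sample average is more useful because its error largely cancels the sampling error of the test inputs.

## 5 Examples

**A rare ambiguous input.** Let $y\in\{0,1\}$, with $P(1)=1/2$ and $Q(1)=3/4$. In training, the input reveals the label with probability $1-p$ and equals a symbol $\star$ otherwise. The following two test distributions both have label marginal $Q$.

| Shift | Mass of $x=0$ | Mass of $x=1$ | Mass of $\star$ | $f_*(\star)$ |
|---|---|---|---|---|
| Target | $(1-p)/4$ | $(3-3p)/4$ | $p$ | $3/4$ |
| Covariate | $(1-2p)/4$ | $(3-2p)/4$ | $p$ | $1/2$ |

The input masses differ by $p/4$, while the regression functions differ by $\sqrt p/4$ in $L^2$. Taking $p$ of order $m^{-1/2}$ forces an error of order $m^{-1/4}$ on an input space with three points. The average test label would instead reveal the number of ones among the ambiguous test points.

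**Weights that are not monotone.** Let $y\in\{-1,0,1\}$, with $P=(\frac14,\frac12,\frac14)$ and $Q=(\frac38,\frac14,\frac38)$. The input contains a fair sign. Given the sign $+$, the training label law is $(\frac18,\frac12,\frac38)$, and given $-$ it is the mirror image. A target shift leaves the sign fair and gives $f_*=\pm\frac38$.

Now let the input also contain a bit that selects between the laws $(0,\frac34,\frac14)$ and $(\frac38,0,\frac58)$, or their mirror images. Selecting the second with probability $\frac13$ reproduces the training law. Raising this probability to $\frac23$ is a covariate shift with label marginal $Q$ and $f_*=\pm\frac14$. If the bit is a sufficiently irregular function of the input, the samples cannot separate the two explanations.

## 6 Conclusion

When the type of the shift is known, the size of the weights and the effective dimension determine the guarantees for W-KRR. When it is unknown, the monotonicity of the label weights decides whether uniform learning is possible, and the maximal leverage enters the rate.

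Our results assume a well-specified model and weights bounded on both sides. The upper bounds hold for every kernel. The lower bounds use one kernel, so particular kernels may admit better rates. For monotone weights that are neither steep nor have a plateau, we have placed the risk between the rates in (a) and (b) but have not determined it where these differ.

## 7 Proofs

For a real random variable $Z$ write $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. We begin with two preliminary propositions. The first is from [Caponnetto and De Vito, 2007, Proposition 2].

**Proposition 5.** *Let $\xi_1,\dots,\xi_n$ be independent copies of a random vector $\xi$ in a separable Hilbert space, with $\|\xi\|\le b$ and $\mathbb E\|\xi\|^2\le\sigma^2$. With probability at least $1-\delta$,*
$$\Big\|\frac1n\sum_i\xi_i-\mathbb E\xi\Big\|\le2\Big(\frac{2b}n+\frac\sigma{\sqrt n}\Big)\log\frac2\delta .$$

We apply it to a bounded scalar random variable times $T_\lambda^{-1/2}K_x$, or times $T_\lambda^{-1/2}(K_x\otimes K_x)$ in the Hilbert–Schmidt norm. Under either distribution, (1) lets us take $b=C\lambda^{-1/2}$ and $\sigma^2=C\mathcal N(\lambda)$. Integrating the tail shows that the deviation $Z$ of such an average satisfies
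$$\|Z\|_8\le C\Big(\frac1{n\sqrt\lambda}+\sqrt{\frac{\lambda^{-s}}n}\Big). \tag{3}$$

**Proposition 6.** *Let $v:X\times Y\to[W^{-1},W]$ be deterministic, and let $n^{-1/(2r+s)}\le\lambda\le1$. Put $b_v(x)=\mathbb E^{tr}[v\,(y-f_*(x))\,|\,x]$. Under Assumptions 1 and 2,*
$$\big(\mathbb E\|f^v_\lambda-f_*\|_{te}^2\big)^{1/2}\le C\lambda^r+C\min\big\{\|b_v\|_{L^2(\rho_X^{tr})},\ \lambda^{-\alpha/2}\|b_v\|_{L^1(\rho_X^{tr})}\big\}.$$

**Proof.** Define
$$\hat T=\frac1n\sum_iv(x_i,y_i)K_{x_i}\otimes K_{x_i},\qquad \zeta=\frac1n\sum_iv(x_i,y_i)(y_i-f_*(x_i))K_{x_i},$$
and put $\Theta=\|T_\lambda^{-1/2}(\hat T-\mathbb E\hat T)\|_{HS}$ and $\Xi=\|T_\lambda^{-1/2}(\zeta-\mathbb E\zeta)\|$. Since $1/n\le\lambda^{2r+s}$, inequality (3) gives $\|\Theta\|_8+\|\Xi\|_8\le C\lambda^r\le C\sqrt\lambda$.

Let $g=f^v_\lambda-f_*$, $t=\|T_\lambda^{1/2}g\|$ and $q^2=\langle(\hat T+\lambda)g,g\rangle$. We have $\mathbb E\hat T\succeq W^{-2}T$ and $\|g\|\le q/\sqrt\lambda$, so
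$$W^{-2}t^2\le q^2+\Theta tq/\sqrt\lambda .$$
Hence $t\le Jq$ with $J=W^2(1+\Theta/\sqrt\lambda)$.

The normal equation is $(\hat T+\lambda)g=\zeta-\lambda f_*$. It gives $q^2\le t\|T_\lambda^{-1/2}(\zeta-\lambda f_*)\|$. Assumption 1 gives $\lambda\|T_\lambda^{-1/2}f_*\|\le R\lambda^r$. Therefore
$$\|g\|_{te}\le t\le J^2\big(R\lambda^r+\Xi+\|T_\lambda^{-1/2}\mathbb E\zeta\|\big).$$

The last norm is the supremum of $\mathbb E^{tr}[b_vf]$ over $\|T_\lambda^{1/2}f\|\le1$. Each such $f$ satisfies $\|f\|_{L^2(\rho_X^{tr})}\le\sqrt W$ and $|f|\le\mathcal N_\infty(\lambda)^{1/2}$ almost everywhere. This yields the two terms in the minimum. Since $\|J\|_8\le C$, Hölder's inequality completes the proof. ∎

### 7.1 Appendix - Bound for two known weighting functions

Let $v$ be whichever of $w_X,w_Y$ does not correspond to the true type, and put $\Delta^2=\mathbb E^{tr}(w-v)^2$. Since $b_w=0$, we have $\|b_v\|_{L^2(\rho_X^{tr})}\le2M\Delta$. If $\Delta=0$, Proposition 6 applies directly, so assume $\Delta>0$.

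Because $v$ is a conditional expectation of $w$,
$$\mathbb E^{tr}(w^2-v^2)=\Delta^2,\qquad \mathbb E^{tr}(w^2-v^2)^2\le4W^2\Delta^2 .$$
By Chebyshev's inequality, the rule selects $v$ with probability $\delta\le\min\{1,4W^2/(n\Delta^2)\}$. Proposition 6 and the Cauchy–Schwarz inequality give
$$\mathbb E\|f^{\hat w}_\lambda-f_*\|_{te}\le C\lambda^r+C\sqrt\delta\,(\lambda^r+\Delta)\le C(\lambda^r+n^{-1/2}).$$
This proves Theorem 1. ∎

### 7.2 Appendix - Bound for the estimated exponent

Put $\nu=(n\wedge m)^{-1/(1+s)}$. For fixed $\theta$, write $\chi_i=\mathbf 1\{i\in I_\theta\}$.

**Lemma 7.** *For each $\theta\in[-1,1]$, we have $\|D_\theta\|_2\le C\nu$.*

**Proof.** The retention probability $\pi_\theta(x)=\mathbb E^{tr}[h^\theta|x]/W$ lies in $[W^{-2},1]$. Thus $a^\circ=w_X/\pi_\theta$ lies in $[W^{-1},W^3]$. Define
$$\zeta=\frac1n\sum_i\chi_ia^\circ(x_i)K_{x_i}-\frac1m\sum_jK_{x'_j},\qquad \hat T=\frac1n\sum_i\chi_iK_{x_i}\otimes K_{x_i}.$$
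Then $\mathbb E\zeta=0$ and $\mathbb E\hat T\succeq W^{-3}T$. Put $\Xi=\|T_\nu^{-1/2}\zeta\|$ and $\Theta=\|T_\nu^{-1/2}(\hat T-\mathbb E\hat T)\|_{HS}$. Applying (3) to each average gives $\|\Xi\|_4+\|\Theta\|_4\le C\sqrt\nu$.

The minimax theorem, applied in the span of the $K_{x_i}$ and $K_{x'_j}$, gives
$$D_\theta=\max_{\|g\|\le1}\min_a\Big[\frac1n\sum_i\chi_ia_ig(x_i)-\frac1m\sum_jg(x'_j)\Big].$$
Given $g$, choose $a_i=a^\circ(x_i)-g(x_i)/(2W)$. This is admissible because $|g|\le1$. With $t=\|T_\nu^{1/2}g\|$, the bracket equals
$$\langle\zeta,g\rangle-\frac{\langle\hat Tg,g\rangle}{2W}\le\Xi t+\frac{\Theta t}{2W}-\frac{t^2-\nu}{2W^4}.$$
Maximizing over $t$ gives $D_\theta\le C(\Xi^2+\Theta^2+\nu)$. ∎

Next define
$$f_\theta(x)=\frac{\mathbb E^{tr}[h^\theta y|x]}{\mathbb E^{tr}[h^\theta|x]},\qquad \kappa(x)=\operatorname{Cov}^{tr}(\log h,y\,|\,x),$$
$$\Gamma=\mathbb E^{tr}\kappa,\qquad \sigma^2=\mathbb E^{tr}\operatorname{Var}^{tr}(y|x).$$
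The function $f_\theta$ is the conditional mean of a retained label, and $f_{\theta_*}=f_*$ by (2). The conditional law of a retained label has density in $[W^{-2},W^2]$ with respect to $\rho^{tr}(\cdot|x)$.

The derivative $\partial_\theta f_\theta(x)$ is the covariance of $\log h$ and $y$ under this law. That covariance is half the expectation of $(\log h(y)-\log h(y'))(y-y')$ for two independent labels. The integrand is nonnegative, so $\kappa\geq0$ and
$$W^{-4}\kappa\le\frac{f_\theta-f_*}{\theta-\theta_*}\le W^4\kappa\qquad(\theta\ne\theta_*). \tag{4}$$
The Cauchy–Schwarz inequality also gives $\|\kappa\|_{L^2(\rho_X^{tr})}\le\sigma\log W$.

**Lemma 8.** *Let $\varepsilon=\|\frac1m\sum_jf_*(x'_j)-\hat\mu\|_2$ and $\eta=\sigma/\sqrt n+\nu+\varepsilon$. Then $\Gamma\,\mathbb E|\hat\theta-\theta_*|\le C\eta$.*

**Proof.** Assume $\Gamma>0$ and fix $\theta\neq\theta_*$. Decompose
$$\begin{aligned}S_\theta={}&\frac1n\sum_{i\in I_\theta}\hat a_i(f_\theta-f_*)(x_i)+\frac1n\sum_{i\in I_\theta}\hat a_i(y_i-f_\theta(x_i))\\&+\Big[\frac1n\sum_{i\in I_\theta}\hat a_if_*(x_i)-\frac1m\sum_jf_*(x'_j)\Big]+\Big[\frac1m\sum_jf_*(x'_j)-\hat\mu\Big].\end{aligned}$$

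**First term.** By (4) and $\hat a_i\ge1/(2W)$, its product with $\operatorname{sign}(\theta-\theta_*)$ is at least
$$c|\theta-\theta_*|\,\frac1n\sum_i\chi_i\kappa(x_i).$$
This average has mean at least $W^{-2}\Gamma$ and standard deviation at most $C\sigma/\sqrt n$.

**Second term.** Condition on all $(x_i,\chi_i)$ and $x'_j$. The $\hat a_i$ are then fixed. The retained labels are independent, with means $f_\theta(x_i)$ and variances at most $W^2\operatorname{Var}^{tr}(y|x_i)$. The term therefore has $\|\cdot\|_2$ norm at most $C\sigma/\sqrt n$.

**Last two terms.** The third is at most $RD_\theta$ in absolute value, and the fourth has norm $\varepsilon$.

Together with Lemma 7, these bounds give
$$\operatorname{sign}(\theta-\theta_*)S_\theta\ge c\,\Gamma|\theta-\theta_*|-Z_\theta,\qquad\|Z_\theta\|_2\le C\eta .$$
The definition of $\hat\theta$ implies $|\hat\theta-\theta_*|\le\operatorname{Leb}\{\theta:(\theta-\theta_*)S_\theta\le0\}$. By Fubini's theorem and Markov's inequality,
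$$\mathbb E|\hat\theta-\theta_*|\le\int_{\mathbb R}\min\Big\{1,\frac{C\eta^2}{\Gamma^2t^2}\Big\}dt\le\frac{C\eta}\Gamma .\qquad∎$$

**Proof of Theorem 3.** For $v=h^\theta$ we have $b_v=\mathbb E^{tr}[h^\theta|x](f_\theta-f_*)$, so $|b_v|\le W^5|\theta-\theta_*|\kappa$ by (4). Each of the three choices of $\lambda$ is allowed in Proposition 6, which settles the case $\Gamma=0$.

Otherwise, apply Proposition 6 to the second sample conditionally on $\hat\theta$, and then apply Lemma 8:
$$\mathbb E\|\hat f_\lambda-f_*\|_{te}\le C\lambda^r+C\Big(\frac\sigma{\sqrt n}+\nu+\varepsilon\Big)\min\Big\{\frac\sigma\Gamma,\ \lambda^{-\alpha/2}\Big\}. \tag{5}$$

In case (i), $\varepsilon\le M/\sqrt m$. The sum in parentheses is therefore at most $C(n\wedge m)^{-1/2}=C\lambda^{r+\alpha/2}$, and we use the second entry of the minimum.

If $h$ is steep, the two-label formula for the covariance gives $\Gamma\ge c_h\sigma^2/W$. We also have
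$$k^{-1/(1+s)}\le\lambda^{r+1/2}\le\lambda^{r+\alpha/2}\qquad\text{whenever }k^{-1/(2r+s)}\le\lambda\le1, \tag{6}$$
because $(2r+s)-(r+\frac12)(1+s)=(r-\frac12)(1-s)\ge0$.

In case (ii), the first entry of the minimum bounds the contribution of $\sigma/\sqrt n$ to (5) by $C/\sqrt n\le C\lambda^r$. For the remaining terms, (6) gives
$$\nu+\varepsilon\le C\big(n^{-1/(1+s)}+m^{-1/2}\big)\le C\lambda^{r+\alpha/2},$$
and we use the second entry.

In case (iii),
$$m\varepsilon^2=\mathbb E^{te}(y-f_*)^2\le\mathbb E^{te}(y-f_0)^2\le W\sigma^2.$$
Thus $\sigma/\sqrt n+\varepsilon$ contributes at most $C(n\wedge m)^{-1/2}\le C\lambda^r$. The contribution of $\nu$ is at most $C\lambda^r$ by (6) with $k=n\wedge m$. ∎

### 7.3 Appendix - Lower bounds

The upper bounds in Theorem 4 follow from Theorem 3 and, in case (c), from the estimator $\hat f=0$. We now prove the lower bounds, with constants depending only on $P,Q,M$. We use $\mathrm{KL}\le\chi^2$ and the inequality [Tsybakov, 2009, Lemma 2.6]
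$$\int\min(d\mathbb P_0,d\mathbb P_1)\ge\tfrac12\exp\big(-\mathrm{KL}(\mathbb P_0,\mathbb P_1)\big). \tag{7}$$

The next lemma reduces the problem to constructions that involve no kernel.

**Lemma 9.** *Let $\lambda\in(0,1]$, let $C_1\ge1$, and let $\Omega\subset\mathbb R^2$ be a Borel set. For $k=0,1$, let $(\rho_k^{tr},\rho_k^{te})$ be laws on $\Omega\times Y$ with label marginals $(P,Q)$. Let $f_k$ be the regression function of $\rho_k^{te}$, and put $g=f_1-f_0$. Suppose that:*

*(i) each of the four laws is at most $C_1$ times any other;*

*(ii) pair 1 is a target shift, and $f_0$ is also the regression function of $\rho_0^{tr}$;*

*(iii) $|g|\le C_1\lambda^{r-\alpha/2}$, $\ \int g^2d\rho_1^{te}\ge\lambda^{2r}/C_1$, and $\int_{\{g=0\}}f_0^2\,d\rho_1^{te}\ge1/C_1$;*

*(iv) $n\chi^2(\rho_0^{tr},\rho_1^{tr})+m\chi^2(\rho^{te}_{0,\Omega},\rho^{te}_{1,\Omega})\le C_1$.*

*If $R,A,W$ are large enough in terms of $C_1$ and $M$, then $\mathfrak M_{n,m}\ge c\lambda^r$, where $c$ depends only on $C_1$.*

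**Proof.** *Features.* Put
$$\Phi(\omega)=\Big(\frac{f_0(\omega)}{2M},\ \frac{\lambda^{1/2-r}g(\omega)}{2C_1},\ 0,\dots\Big).$$
Then $|\Phi_2|\le\lambda^{(1-\alpha)/2}/2$ and $\Phi\in\mathbb B$. Both $f_k$ are linear in $\Phi$, with coefficients $\beta_0=(2M,0)$ and $\beta_1=(2M,2C_1\lambda^{r-1/2})$.

Under either test law, the $L^2$ norm of $u_1\Phi_1+u_2\Phi_2$ is at least $c|u_1|$, by restriction to $\{g=0\}$. It is also at least $c\sqrt\lambda|u_2|-|u_1|$, by the triangle inequality. Hence $T\succeq c\operatorname{diag}(1,\lambda)$ on the first two coordinates.

Since $t\mapsto t^{1-2r}$ is operator decreasing for $r\in[1/2,1]$, we obtain $\|T^{1/2-r}\beta_k\|\le C$. For $\nu\in(0,1]$ we also have $\mathcal N(\nu)\le2$ and
$$\mathcal N_\infty(\nu)\le C\Big(1+\frac{\lambda^{1-\alpha}}{\lambda+\nu}\Big)\le C\nu^{-\alpha}.$$
Thus Assumptions 1 and 2 hold.

*Turning pair 0 into a covariate shift.* Its conditional label laws $\pi^{tr}_\omega$ and $\pi^{te}_\omega$ have the same mean, and each is at most $C_1^2$ times the other. With $\epsilon=C_1^{-2}$, the measures
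$$\pi^0_\omega=(1+\epsilon)\pi^{tr}_\omega-\epsilon\pi^{te}_\omega,\qquad \pi^1_\omega=(1+\epsilon)\pi^{te}_\omega-\epsilon\pi^{tr}_\omega$$
are therefore probability laws with mean $f_0(\omega)$. For $\gamma=\epsilon/(1+2\epsilon)$,
$$\pi^{tr}_\omega=(1-\gamma)\pi^0_\omega+\gamma\pi^1_\omega,\qquad\pi^{te}_\omega=\gamma\pi^0_\omega+(1-\gamma)\pi^1_\omega .$$

Draw a bit $u$ independently of $\omega$, equal to one with probability $\gamma$ in training and $1-\gamma$ in testing. Then draw $y$ from $\pi^u_\omega$. Let $J=(n+m)^2$, and fix a bijection
$$\Pi:\{0,1\}\times\{1,\dots,J\}\to\{1,\dots,2J\}.$$
Draw an independent uniform index $j$ and take the input $x=(\Phi(\omega),\omega,\Pi(u,j))$. Since $x$ determines $u$, this is a covariate shift. Its weights are bounded on both sides by constants, so it belongs to $\mathcal P$ for every $\Pi$.

For pair 1, use the same encoding with an independent fair bit in both domains. This is a target shift in $\mathcal P$, and it does not depend on $\Pi$.

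*Testing.* Choose $\Pi$ uniformly at random. With probability at least $1/2$, the $n+m$ indices $j$ are distinct. This event is independent of the variables $(\omega,y,u)$. On it, the last coordinates of the inputs form a uniform sample without replacement, independent of the other observations, under both pairs.

By (iv) and (7), the two resulting laws of the data have overlap at least $e^{-C_1}/4$. All the test norms involved are bounded below by a constant times the test norm of pair 1. In that norm, $\|\hat f-f_0\|+\|\hat f-f_1\|\ge\|g\|\ge c\lambda^r$. Integrating over the overlap proves the lemma. ∎

For a label law $\pi$ with mean $\bar y_\pi$ and positive variance, define the signed measure
$$V_\pi(dy)=\frac{y-\bar y_\pi}{\operatorname{Var}_\pi(y)}\,\pi(dy).$$
It has mass zero, first moment one, and a bounded density with respect to $\pi$. Since $P$ and $Q$ are distinct and equivalent, both have positive variance. Below, $c_0$ denotes a sufficiently small constant.

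**The term $m^{-r/(2r+\alpha)}$ for monotone weights.** Put $\lambda=m^{-1/(2r+\alpha)}$ and
$$p=c_0\lambda^\alpha,\qquad\tau=c_0\lambda^{r-\alpha/2}. \tag{8}$$
Let $\Omega=\{0,1\}\times Y$, and call its two parts block 0 and block 1. Given $y$, let $\omega$ equal

- $(0,y)$ with probability $1-p$;
- $(1,y)$ with probability $p(1-\tau)$;
- $(1,t)$, with an independent $t\sim P$, with probability $p\tau$.

Pair 1 is obtained by applying this rule to $P$ and to $Q$. Its training label law given $(1,t)$ is $(1-\tau)\delta_t+\tau P$. Its test input measure on block 1 is $p((1-\tau)Q+\tau P)$.

Pair 0 has the same training law and keeps the training conditional laws at test time. On block 1, give it the test input measure of pair 1. This block then carries the label measure $p[Q-\tau'(Q-P)]$, where $\tau'=2\tau-\tau^2$. On block 0, give it the test input measure
$$(1-p)Q+p\tau'(Q-P).$$
Its test label marginal is then $Q$, and (i) and (ii) hold for small $c_0$. The test input laws have $\chi^2$ divergence at most $Cp^2\tau^2\le C/m$, which gives (iv).

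On block 0 we have $g=0$ and $f_0(0,t)=t$. On block 1, both regression functions are within $C\tau$ of $t$. Comparing the label measures of block 1 under the two test laws gives
$$\int g\,d\rho_1^{te}=p\tau'(\mu-\bar y_P).$$
Here $\mu-\bar y_P=\operatorname{Cov}_P(w_Y,y)\ne0$, since $w_Y$ is monotone and not constant. Block 1 has mass $p$, so the Cauchy–Schwarz inequality gives $\int g^2d\rho_1^{te}\ge cp\tau^2\ge c\lambda^{2r}$. Thus (iii) holds and Lemma 9 applies.

In the next two constructions, $\Omega$ consists of finitely many points and a block $\{0\}\times Y$ on which $\omega=(0,y)$. We specify a law by the label measure it assigns to each of the points. The remainder of $P$, or of $Q$, is placed on the block.

**The term $n^{-r/(2r+\alpha)}$ for a plateau.** Let $F=\{w_Y=w_0\}$ be the plateau, and put $P_F=P(\cdot|F)$ and $V=V_{P_F}$. Take $\lambda=n^{-1/(2r+\alpha)}$, define $p$ and $\tau$ by (8), and let $\pi=(1-\tau)P_F+\tau P$. Then
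$$\epsilon:=\operatorname{Cov}_\pi(w_Y,y)=\tau\int(w_Y-w_0)(y-\bar y_{P_F})\,dP+O(\tau^2).$$
The set $F$ is an interval containing $\bar y_{P_F}$, and $P(F)<1$. The integrand has constant sign and does not vanish outside $F$. Hence $|\epsilon|\asymp\tau$ for small $c_0$.

Before choosing $c_0$, fix $q=P(F)/8$ and $\eta>0$ with $\eta|V|\le P_F/2$. Put $\delta=p\epsilon/(2qw_0)$, and use three points with the following label measures.

| | $\omega_0$ | $\omega_\pm$ |
|---|---|---|
| $\rho_1^{tr}$ | $p\pi$ | $q(P_F\pm\eta V)$ |
| $\rho_1^{te}$ | $pw_Y\pi$ | $qw_0(P_F\pm\eta V)$ |
| $\rho_0^{tr}$ | $p\pi$ | $q(1\mp\delta/\eta)\big(P_F+(\delta\pm\eta)V\big)$ |
| $\rho_0^{te}$ | $p(w_Y\pi-\epsilon V)$ | $qw_0\big(P_F+(\delta\pm\eta)V\big)$ |

Both training rows sum to $p\pi+2qP_F\le P/2$, and both test rows sum to $w_Y$ times this measure. The two pairs therefore agree on the block, which carries at least $Q/2$ at test time. For small $c_0$, condition (i) holds.

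Pair 0 has the same conditional laws at $\omega_\pm$ in training and testing. At $\omega_0$, the measure $w_Y\pi-\epsilon V$ has mass $\int w_Yd\pi$ and first moment $\bar y_\pi\int w_Yd\pi$. This gives (ii).

The test input laws coincide, and $\chi^2(\rho_0^{tr},\rho_1^{tr})\le C\delta^2\le C/n$. This gives (iv). Finally,
$$g(\omega_0)=\frac{\epsilon}{\int w_Yd\pi},\qquad g(\omega_\pm)=-\delta,$$
and $g=0$ on the block. This gives (iii). Lemma 9, together with the preceding construction, proves (b).

**Weights that are not monotone.** Consider the support of the law of $(y,w_Y(y))$ under $P$. It contains two points joined by a line of positive slope, and two joined by a line of negative slope. Otherwise $w_Y$ would be monotone on a set of full measure.

For each pair of points, condition $P$ on $(y,w_Y(y))$ lying in a small neighborhood of either point, and average the two conditional laws. Then mix in a small multiple of $P$. This produces two laws, with densities bounded on both sides relative to $P$, under which $\operatorname{Cov}(w_Y,y)$ has opposite signs.

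The covariance is continuous along the segment joining these laws. For every small $\epsilon>0$ there are therefore laws $\pi_\pm$ with
$$\operatorname{Cov}_{\pi_\pm}(w_Y,y)=\pm\epsilon$$
and with density bounds independent of $\epsilon$.

Use two points $\omega_\pm$. Assign them the measures $p\pi_\pm$ under both training laws, $pw_Y\pi_\pm$ under $\rho_1^{te}$, and $p(w_Y\pi_\pm\mp\epsilon V_P)$ under $\rho_0^{te}$. For small constants $p$ and $\epsilon$, conditions (i) and (ii) hold as above.

The two perturbations cancel and each has mass zero. Hence the pairs agree on the block and have the same test input law, so both divergences in (iv) vanish. Moreover $g(\omega_\pm)=\pm\epsilon/\int w_Yd\pi_\pm$, and $g=0$ on the block. Lemma 9 with $\lambda=1$ proves (c).

**The term $n^{-r/(2r+s)}$.** We use the standard hypercube argument, arranged to preserve $P$ and $Q$. Let $\lambda=n^{-1/(2r+s)}$, $N=\lfloor\lambda^{-s}\rfloor$ and $\tau=c_0\lambda^r$. Let $e_0,\dots,e_N$ be orthonormal, and make the test input uniform on the $2N$ points
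$$x_{j,\pm}=\big(\tfrac12(e_0\pm\sqrt{N\lambda}\,e_j),\,0\big),\qquad 1\le j\le N.$$
For $\xi\in\{-1,1\}^N$, give $x_{j,\pm}$ the test label law $Q\pm\tau\xi_jV_Q$, and put $\rho^{tr}=\rho^{te}/w_Y$. This is a target shift with label marginals $(P,Q)$, and $f_*(x_{j,\pm})=\mu\pm\tau\xi_j$.

Here $T=\frac14\operatorname{diag}(1,\lambda,\dots,\lambda)$ on the span of the $e_j$. Consequently,
$$\|T^{1/2-r}f_*\|^2\le C(1+\tau^2\lambda^{-2r})\le C,\qquad \mathcal N(\nu)=\mathcal N_\infty(\nu)\le1+\frac{N\lambda}{\lambda+\nu}\le2\nu^{-s},$$
so these pairs belong to $\mathcal P$.

The test inputs carry no information about $\xi$. Flipping one sign changes the training law by at most $C\tau^2/N\le C/n$ in $\chi^2$ divergence. By (7), when $\xi$ is uniform, every estimator of $\xi_j$ errs with probability at least $c$.

Estimate $\xi_j$ by the sign of $\hat f(x_{j,+})-\hat f(x_{j,-})$, and let $H$ be the number of errors. Then
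$$\|\hat f-f_*\|_{te}\ge\tau\sqrt{H/N}\ge\tau H/N.$$
Taking expectations gives $\mathfrak M_{n,m}\ge c\lambda^r$. Together with the first construction, this proves (a) and completes the proof of Theorem 4. ∎
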